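# Clustered Parameters a Fixed Distance Apart: Poisson Limits and Power Laws for the Number of Blocks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Crowley's product partition model for normal means, with prior parameter $m=\lambda/\ln n$ and any fixed prior variance $\sigma_0^2$. The true means are assumed to be bounded, with an empirical distribution that converges at rate $n^{-1/2}$. For every limiting distribution, we find the order of the posterior number of blocks. Either this number has a shifted Poisson limit, which we identify, or it grows like a power of $n$, up to an explicit logarithmic factor. The possible powers are exactly $(r-1)/(5r-1)$, for $r=2,3,\ldots$, and $1/5$. Two equally large sets of equal means, a distance $\theta$ apart, produce one large block if $\theta<2/\sigma_0$ and two if $\theta>2/\sigma_0$. At $\theta=2/\sigma_0$ they produce none, and the number of blocks is asymptotic to an explicit multiple of $(n/\ln^4 n)^{1/5}$.

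*Key words and phrases.* Normal means, product partition models, number of clusters, phase transition.

## 1 Introduction

Let $X_i\sim N(\mu_i,1)$, $i=1,\ldots,n$, be independent. Crowley (1993, 1997) estimates the means with a product partition model (Hartigan, 1990) in which the common mean of a block $S$ has prior variance $\sigma_0^2/n_S$, where $n_S$ is the size of the block. Let $B$ be the number of blocks. Crowley (1993) proves a Poisson limit for $B-1$ when all the means are equal and $\sigma_0^2<0.5$. She also states that two sets of equal means can be treated separately when their distance is a large multiple of $\sqrt{\ln n}$.

We ask what happens in between. If the means are a fixed distance apart, when does the posterior notice that they differ, and how does it pass from one block to two? It turns out that it need not pass directly. For two equally large sets there is a critical distance at which the sample breaks into a number of blocks that grows like a power of $n$.

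Throughout, $\sigma_0^2$ is fixed, the means are bounded, and their empirical distribution converges at rate $n^{-1/2}$ to a fixed distribution $G$. In Section 2 we associate with $G$ a nonnegative function $V$ with finitely many zeros. In Section 3 we represent the posterior by a Poisson process. Section 4 shows that $B$ has a shifted Poisson limit if all the zeros of $V$ are double. Section 5 gives the order of growth of $B$ in every other case, and also gives the constant and the block sizes when $V$ has only one zero, of order four. In Section 6 we solve the case of two sets of equal means and show that all the rates occur.

We know of no earlier asymptotic result for fixed unequal means in this model. The nearest results concern Dirichlet process mixtures, where the prior for a block mean does not depend on the block size. Miller and Harrison (2014) prove inconsistency for the number of clusters, and Ascolani et al. (2023) and Ohn and Lin (2023) study random or decreasing concentration parameters. Ascolani (2026) obtains the order $\ln n$ for well specified finite mixtures with a large fixed concentration parameter.

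The optimization problem that defines $V$ is classical, both in mixture likelihood theory (Lindsay, 1983) and in rate-distortion theory (Rose, 1994). Its bifurcations are studied by Rose, Gurewitz and Fox (1990) and in [20]. Serov, Balanov and Bendory (2026) find the local collapse threshold for equal-weight mixtures fitted with too large a variance. Our subject is the random partition, including its behavior at the bifurcation. Power laws for numbers of blocks are known for permutations with polynomial cycle weights (Ercolani and Ueltschi, 2014). Here the blocks also interact, because they must share the same data, and this changes the exponents.

## 2 The model and its limiting mixture

The prior probability of a partition $\rho$ is proportional to $\prod_{S\in\rho}m\,(n_S-1)!$, where $m=\lambda/\ln n$ and $\lambda>0$. Given $\rho$, the block means are independent $N(\mu_0,\sigma_0^2/n_S)$ variables. Put $u=\sigma_0^2/(1+\sigma_0^2)$. By equation (3) of Crowley (1993), the posterior probability of $\rho$ is proportional to
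$$\prod_{S\in\rho}m\sqrt{1-u}\,(n_S-1)!\,\exp\Big(-\frac u2\sum_{i\in S}(X_i-\overline X_S)^2\Big).$$
With $k_y(x)=e^{-u(x-y)^2/2}$ and $c_n=m\sqrt{u(1-u)/2\pi}$, the posterior is therefore
$$\Pi(\rho)=\frac1{Z_n(\lambda)}\prod_{S\in\rho}c_n\,(n_S-1)!\sqrt{n_S}\int\prod_{i\in S}k_y(X_i)\,dy. \tag{1}$$
The kernel $k_y$ has variance $1+\sigma_0^{-2}$, so it is wider than the error distribution.

We assume that the means lie in a fixed bounded interval and that their empirical distribution function $G_n$ satisfies
$$\sup_x|G_n(x)-G(x)|=O(n^{-1/2}).$$
The means may be random, provided that they are independent of the errors and this bound holds in probability. Sampling from $G$ is an example.

Let $f$ be the density of $G*N(0,1)$, and let $\|\cdot\|$ be the norm of $L^2(f)$. For a probability measure $Q$, define
$$q=\int k_y\,Q(dy),\qquad \psi_y=\frac{k_y}{q},\qquad V(y)=1-\int\psi_y f.$$
Primes on $\psi_y$ denote derivatives in $y$. The letter $C$ denotes positive constants which may change from line to line.

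**Lemma 1** *A unique $Q$ maximizes $\int f\ln q$, and it is characterized by $V\ge0$. For this $Q$, the function $V$ is analytic and tends to $1$ at $\pm\infty$, and $Q$ is supported on its finitely many zeros.*

**Proof** By Fatou's lemma, $\int f\ln q$ is upper semicontinuous on the vaguely compact set of subprobability measures. So a maximizer exists, and it must have mass one. Strict concavity determines $q$, and $q$ determines $Q$.

We have $1/q\le Ce^{ux^2/2+C|x|}$ and $f\le Ce^{-x^2/2+C|x|}$. As $u<1$, the function $f/q$ has Gaussian tails, which gives the analyticity and the limits. The derivative of $\int f\ln q$ in the direction of $\delta_y$ is $-V(y)$. By concavity, $Q$ is optimal exactly when $V\ge0$. Finally, $\int V\,dQ=0$. □

From now on $Q$ is this maximizer. Let $y_1,\ldots,y_L$ be the zeros of $V$, let $2r_j$ be the order of $y_j$, and let $p_j=Q\{y_j\}$. Some of the $p_j$ may vanish. Let $K$ be the number that are positive.

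Fix $\delta\in(0,1)$ so that the intervals $I_j=[y_j-\delta,y_j+\delta]$ are disjoint and $V\le1/4$ on them. Let $I$ be a compact interval containing them all. For $y\in I$, each $y$-derivative of $\psi_y(x)$ is bounded by $Ce^{C|x|}$.

## 3 A Poisson representation of the posterior

Write $\mathbb P_ng=n^{-1}\sum_i g(X_i)$ and $V_n(y)=1-\mathbb P_n\psi_y$. Call a sequence of data sets *regular* if:

- (i) $\max_i|X_i|\le2\sqrt{\ln n}$ for large $n$;
- (ii) $\mathbb P_ng\to\int gf$ for every continuous $g$ with $|g(x)|\le Ce^{ux^2/2+C|x|}$;
- (iii) $V_n-V$ and its first three derivatives are $O(n^{-1/2})$, uniformly on $I$.

**Lemma 2** *A function of the data that tends to zero along every regular sequence tends to zero in probability.*

**Proof** The bound in (i) holds with probability tending to one. In probability, the empirical distribution converges weakly to $f$ and $\mathbb P_ne^{(1+u)x^2/4}$ is bounded. These two properties imply (ii).

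At each $y\in I$, the derivatives of $V_n-V$ of order at most four have variance $O(1/n)$. Their bias is $O(n^{-1/2})$, as we see by integrating by parts against $G_n-G$. So their $L^2(I)$ norms are $O(n^{-1/2})$ in probability, and these norms control the suprema in (iii).

Hence there are sets of data, of probability as close to one as we please for large $n$, such that every sequence chosen from them is regular. The function tends to zero uniformly on these sets. □

In the proofs below we fix a regular sequence. In the theorems, all limits of posterior probabilities are limits in probability.

The next lemma is a form of the usual description of partitions by completely random measures; see James, Lijoi and Prünster (2009). Define
$$\ell(w)=\int_0^\infty\frac{e^{-wt}}{\sqrt{\pi\ln(1+t)}}\,dt .$$
Since $t/(1+t)\le\ln(1+t)\le t$, we have $w^{-1/2}\le\ell(w)\le w^{-1/2}+w^{-1}$. Let $P_0$ be the law of a Poisson process $\xi$ on $(0,\infty)\times\mathbb R$ with intensity $c_n\ell(w)e^{-w}\,dw\,dy$. We call $w$ the *weight* of the point $(w,y)$, and put $q_\xi=\sum_{(w,y)\in\xi}wk_y$.

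**Lemma 3** *We have $Z_n(\lambda)=E_0\prod_iq_\xi(X_i)$. Draw $\xi$ with density $\prod_iq_\xi(X_i)/Z_n(\lambda)$ with respect to $P_0$. Then attach each object $i$, independently, to the point $(w,y)$ with probability $wk_y(X_i)/q_\xi(X_i)$. The resulting partition has distribution (1).*

**Proof** For an integer $l\ge1$,
$$\int_0^\infty w^l\ell(w)e^{-w}\,dw=l!\int_0^\infty\frac{(1+t)^{-l-1}}{\sqrt{\pi\ln(1+t)}}\,dt=(l-1)!\sqrt l. \tag{2}$$
Expand $\prod_iq_\xi(X_i)$, and group the terms according to which objects use the same point. By (2) and the multivariate Mecke formula (Last and Penrose, 2018, Theorem 4.4), the terms with partition $\rho$ have expectation equal to the product in (1). □

We use $\Pi$ also for the joint law of $\xi$ and the partition. Define
$$F_n(\lambda)=\ln Z_n(\lambda)+n-\sum_i\ln\big(nq(X_i)\big).$$
Then (1) gives
$$E_\Pi e^{tB}=\exp\{F_n(\lambda e^t)-F_n(\lambda)\}. \tag{3}$$

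We now change the intensity of $\xi$ so that it fits the data. Let $\mathcal L$ be the span of the $3L$ functions $\psi_{y_j},\psi'_{y_j},\psi''_{y_j}$. These are linearly independent, because the functions $x^le^{uy_jx}$ are. For $\phi\in\mathcal L$, put
$$z(y)=\mathbb P_n[(1-\phi)\psi_y],\qquad U=1-z,\qquad R_i=\frac{(1-\phi(X_i))\,q_\xi(X_i)}{nq(X_i)},\qquad H=\sum_ih(R_i),$$
where $h(t)=t-1-\ln t\ge0$. Note that $\sum_iR_i=\sum_\xi wz(y)$. Let $P_\phi$ be the law of the Poisson process with intensity
$$\Lambda(dw,dy)=c_n\ell(w)e^{-wU(y)}\,dw\,dy .$$

**Lemma 4** *Fix $\alpha,\beta>0$, and let $n^{-1/2}\le\epsilon\le n^{-1/3}$. Put $\alpha_j=\alpha\epsilon^2$ if $p_j>0$ and $\alpha_j=\alpha\epsilon$ if $p_j=0$. For large $n$ there is a unique $\phi\in\mathcal L$ such that, for all $j$,*
$$U(y_j)=\alpha_j,\qquad U'(y_j)=0,\qquad U''(y_j)=V''(y_j)+2\beta\epsilon .$$
*It has the following properties.*

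*(a) $\|\phi\|\le C(\alpha+\beta)\epsilon+O(n^{-1/2})$ and $\max_i|\phi(X_i)|\to0$. Also $U\to V$ uniformly on $\mathbb R$, and $\int z\,dy=O(1)$.*

*(b) Uniformly for $|s|\le\delta$,*
$$U(y_j+s)=\alpha_j+(1+o(1))\{\beta\epsilon s^2+V(y_j+s)\}.$$

*(c) Under $\Pi$, the process $\xi$ has density $e^{-H}/E_\phi e^{-H}$ with respect to $P_\phi$.*

*(d) $\displaystyle F_n(\lambda)\le\alpha n\epsilon^2+(1+o(1))\frac n2\|\phi\|^2+c_n\sqrt\pi\sum_j\int_{I_j}U^{-1/2}dy+o(1)+\ln E_\phi e^{-H}$.*

**Proof** Since $U=V_n+\mathbb P_n[\phi\psi_y]$, the conditions form a linear system for $\phi$. By (ii), its matrix converges to the Gram matrix of our basis of $\mathcal L$. With (iii), this gives existence, uniqueness and the bound on $\|\phi\|$. As $|\phi(x)|\le C\|\phi\|e^{C|x|}$, condition (i) gives $\max_i|\phi(X_i)|\to0$.

By (ii), the empirical measure divided by $q$ converges weakly to the finite measure with density $f/q$. The functions $k_y$ are uniformly bounded and uniformly Lipschitz. So $V_n\to V$ uniformly, and hence $U\to V$ uniformly. Also $\int z\,dy\le C\,\mathbb P_n(1/q)$. This proves (a).

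The third derivative of $U-V$ is $O(\epsilon)$ on $I$, so
$$U(y_j+s)=\alpha_j+\beta\epsilon s^2+V(y_j+s)+O(\epsilon|s|^3).$$
The remainder is $o(\epsilon s^2)$ when $|s|\le\epsilon^{1/(4r_j)}$, and is $o(s^{2r_j})$ otherwise. This proves (b). In particular, $\sup z<1$ for large $n$.

The identity $t=e^{t-1-h(t)}$ gives
$$e^n\prod_i\frac{q_\xi(X_i)}{nq(X_i)}=\exp\Big(\sum_\xi wz(y)-H\Big)\prod_i\big(1-\phi(X_i)\big)^{-1}.$$
Tilting $P_0$ by $\exp\sum_\xi wz(y)$ produces $P_\phi$, which proves (c). By (2), the normalizing constant of this tilt is $\exp\big(c_n\int\sum_{l\ge1}z^ll^{-1/2}dy\big)$. Hence
$$F_n(\lambda)=-\sum_i\ln\big(1-\phi(X_i)\big)+c_n\int\sum_{l\ge1}\frac{z(y)^l}{\sqrt l}\,dy+\ln E_\phi e^{-H}.$$
Because $\sum_jp_j\psi_{y_j}=1$, we have $\mathbb P_n\phi=\sum_jp_jU(y_j)=\alpha\epsilon^2$. Expanding the logarithm gives the first two terms of (d). On $I_j$, the series is at most $\int_0^\infty z^tt^{-1/2}dt\le\sqrt{\pi/U}$. Elsewhere it is at most $z/U\le Cz$, which contributes $O(m)$. □

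## 4 Asymptotic distribution of the number of blocks when all the zeros are double

**Theorem 5** *Under the assumptions of Section 2, suppose that $r_j=1$ for all $j$. Put*
$$\gamma_j=\sqrt{\frac{u(1-u)}{V''(y_j)}},\qquad \gamma=\sum_{p_j>0}\gamma_j+\frac12\sum_{p_j=0}\gamma_j .$$
*Then the posterior distribution of $B-K$ converges in total variation to the Poisson distribution with mean $\lambda\gamma$. The $K$ largest blocks can be indexed by the $j$ with $p_j>0$ so that $n_{S_j}/n\to p_j$ and $\overline X_{S_j}\to y_j$ in posterior probability.*

The large blocks thus estimate $Q$ rather than $G$. When all the means are equal, $K=\gamma=1$, which agrees with Crowley's theorem.

In this section we apply Lemma 4 with $\alpha=\beta=1$ and $\epsilon=n^{-1/2}$. A point has *type $j$* if $w\ge1$ and $y\in I_j$. Points with no type are called *minor*. Let $N$ be the number of points that have a type, and let $\Delta$ be the sum of $wz(y)$ over the minor points.

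Call a configuration *typical* if $\Delta\le\sqrt m$, $N\le\ln n$, and every point of type $j$ satisfies
$$\ln n\le w\le\frac1{\alpha_j\ln^5n},\qquad w(y-y_j)^2\le\ln n .$$

**Lemma 6** *Under $P_\phi$, the variable $N$ is Poisson with mean tending to $\lambda\gamma$, and $\xi$ is typical with probability tending to one. Also $P_\phi(\Delta>\sqrt n)\le Ce^{-\sqrt n/C}$.*

**Proof** By Lemma 4(b), the intensity of points of type $j$ is at most
$$Cm\,w^{-1/2}\exp\{-\alpha_jw-w(y-y_j)^2/C\}. \tag{4}$$
By Laplace's method, its integral over $y$ is $(1+o(1))\,m\gamma_je^{-\alpha_jw}/w$, uniformly for $w\ge\ln n$. By (4), the expected number of typed points that violate the displayed conditions is $O(m\ln\ln n)$. The expected number of type $j$ is therefore $m\gamma_j\ln(1/\alpha_j)+o(1)$. Here $\alpha_j=n^{-1}$ if $p_j>0$, and $\alpha_j=n^{-1/2}$ if $p_j=0$. So the total tends to $\lambda\gamma$.

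Choose $t>0$ with $U\ge2t$ outside $\bigcup I_j$ for large $n$. Since $e^{twz}-1\le twz\,e^{tw}$,
$$\ln E_\phi e^{t\Delta}\le Cm\int z\,dy\,\Big(\int_0^1w\ell(w)\,dw+\int_1^\infty w\ell(w)e^{-tw}dw\Big)=O(m).$$
Both bounds on $\Delta$ follow from Markov's inequality. □

Let $\mathcal G$ be the event that $\sum_iR_i\le2n$ and that, for each $j$ with $p_j>0$, the points of type $j$ have total weight at least $np_j/2$.

**Lemma 7** $E_\phi[e^{-H};\mathcal G^c]\le Ce^{-\sqrt n/C}$.

**Proof** By Lemma 6, it is enough to show that any sequence of configurations with $H\le\sqrt n$ and $\Delta\le\sqrt n$ is eventually in $\mathcal G$. As $h(t)\ge(\sqrt t-1)^2$, such a sequence has $n^{-1}\sum_i|R_i-1|\to0$. This gives the first condition of $\mathcal G$.

Let $Q_\xi=n^{-1}\sum w\delta_y$, summed over the typed points. Its mass is bounded, since $z\ge1/2$ on each $I_j$. Also
$$\mathbb P_n\Big|(1-\phi)\int\psi_y\,dQ_\xi-1\Big|\to0 .$$
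Every weak limit point $Q'$ of $Q_\xi$ therefore has $\int\psi_y\,dQ'\equiv1$, and so $Q'=Q$. Hence $Q_\xi(I_j)\to p_j$. □

Given a configuration $\eta$, add one point $(w_j,t_j)$ of each type $j$ with $p_j>0$, and call the result $\xi$. Define
$$T_n(\eta)=\Big(\frac{\sqrt n}m\Big)^K\int e^{-H(\xi)}\prod_{p_j>0}\Lambda(dw_j,dt_j).$$
The integral is over the choices for which $\xi\in\mathcal G$ and the added points are the heaviest of their types.

**Lemma 8** *(a) $T_n(\eta)\le C(N(\eta)+1)^K$.*

*(b) Suppose that $\sqrt n\,\phi\to\phi_0$ in $\mathcal L$. Then $T_n(\eta)$ converges to a constant $T\in(0,\infty)$, uniformly over typical $\eta$.*

**Proof** Fix the $t_j$, and regard $H$ as a function of $(w_j)$ on the compact convex set where $w_j\ge1$ and $\sum_iR_i\le2n$. Its second derivative in a unit direction $e$ is $\sum_ix_i^2/R_i^2$, where
$$x_i=n^{-1}(1-\phi(X_i))\sum_je_j\psi_{t_j}(X_i).$$
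By linear independence, compactness and (ii), we have $\sum_i|x_i|^{2/3}\ge n^{1/3}/C$, uniformly in $e$ and the $t_j$. Hölder's inequality gives
$$\sum_i\frac{x_i^2}{R_i^2}\ge\frac{(\sum_i|x_i|^{2/3})^3}{(\sum_iR_i)^2}\ge\frac1{Cn}.$$
As $H\ge0$, it follows that
$$H\ge|w-w^*|^2/(Cn), \tag{5}$$
where $w^*$ is the minimizer on this set. The integral of $e^{-H}$ over the weights is thus at most $Cn^{K/2}$.

On the domain of $T_n$, each $w_j$ is at least $w_0=n/\{C(N(\eta)+1)\}$. So we may replace $w_j$ by $w_0$ in the bound (4), whose integral over $t_j$ is then at most $Cm/w_0$. This proves (a).

For (b), let $\omega_j$ be the total weight of type $j$ in $\eta$. Substitute
$$w_j=np_j-\omega_j+\sqrt n\,a_j,\qquad t_j=y_j+d_j/\sqrt n .$$
Since $\eta$ is typical, its points of type $j$ satisfy $\omega_j=o(n)$ and $\sum w|y-y_j|=o(\sqrt n)$ when $p_j>0$. They satisfy $\omega_j=o(\sqrt n)$ when $p_j=0$. Put $g=\sum_j(a_j\psi_{y_j}+p_jd_j\psi'_{y_j})-\phi_0$. For bounded $(a,d)$, Taylor expansion gives
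$$R_i=1+n^{-1/2}\{g(X_i)+o(1)e^{C|X_i|}\}+\Delta_i,\qquad \Delta_i\ge0,\quad\sum_i\Delta_i=\Delta\to0. \tag{6}$$
Hence $R_i\to1$ uniformly in $i$, the constraints on the domain hold for large $n$, and $H\to\|g\|^2/2$. By Lemma 4(b), the density of $(\sqrt n/m)\Lambda(dw_j,dt_j)$ in the variables $(a_j,d_j)$ converges to
$$\sqrt{\frac{u(1-u)}{2\pi p_j}}\,\exp\{-p_j-p_jV''(y_j)d_j^2/2\}.$$

It remains to bound the tails. Throughout the domain $w_j\ge np_j/3$, so by (4) this density is at most $Ce^{-d_j^2/C}$. By (5), $\int e^{-H}da\le C$ for each $d$. Thus large $d$ contribute uniformly little. For bounded $d$, the value of $H$ at $a=0$ is bounded. So (5) gives $H\ge|a|^2/C-C$, and large $a$ also contribute uniformly little. □

**Proof of Theorem 5** Passing to a subsequence, we may assume that $\sqrt n\,\phi$ converges. On $\mathcal G$, let $\xi^-$ be $\xi$ with the heaviest point of each type $j$ with $p_j>0$ removed. For any event $\mathcal E$, the Mecke formula gives
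$$E_\phi[e^{-H};\mathcal G,\ \xi^-\in\mathcal E]=(m/\sqrt n)^K\,E_\phi[T_n;\mathcal E].$$
By Lemmas 6 and 8, $E_\phi|T_n-T|\to0$. Lemmas 4(c) and 7 now show that $\Pi(\mathcal G)\to1$. They also show that the posterior law of $\xi^-$ is within $o(1)$ of $P_\phi$ in total variation.

The tail bounds in Lemma 8 show that $(a,d)$ is tight under $\Pi$. So by (6), $\max_i|R_i-1|\to0$ in posterior probability. Object $i$ is attached to $(w,y)$ with probability
$$\frac{w\,(1-\phi(X_i))\,\psi_y(X_i)}{nR_i}. \tag{7}$$
The expected number attached to $(w,y)$ is therefore $(1+o(1))wz(y)$. The minor points together receive an expected number $O(\Delta)\to0$. A typed point is empty with probability at most $e^{-w/4}\le n^{-1/4}$, and there are at most $K+\ln n$ of them. Hence $B=K+N(\xi^-)$ with posterior probability tending to one, and Lemma 6 gives the Poisson limit.

Finally, apply Chebyshev's inequality to the objects attached to the $K$ removed points. By (7), these blocks have relative sizes tending to $p_j$ and averages tending to $\int x\psi_{y_j}f$. This integral equals $y_j$, because $V(y_j)=V'(y_j)=0$. □

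## 5 Growth of the number of blocks when a zero has higher order

Define $b_n=\max_jb_{n,j}$, where
$$b_{n,j}=\begin{cases}1,& r_j=1,\\[2pt] \big(n^{r_j-1}/\ln^{4r_j}n\big)^{1/(5r_j-1)},& r_j\ge2,\ p_j=0,\\[2pt] (n/\ln^4n)^{1/5},& r_j=2,\ p_j>0,\\[2pt] n^{1/5},& r_j\ge3,\ p_j>0.\end{cases}$$

**Theorem 9** *Under the assumptions of Section 2, suppose that $r_j\ge2$ for some $j$. There is a constant $C$, depending only on $G$, $\sigma_0^2$ and $\lambda$, such that*
$$\Pi(b_n/C\le B\le Cb_n)\to1 .$$

Theorems 5 and 9 together cover every $G$ with bounded support. In particular, $B$ never has larger order than $n^{1/5}$, however flat the zeros are.

Theorem 9 gives only the order of $B$. We can say more in the simplest case, where $L=1$ and $r_1=2$. In that case put
$$\kappa=V''''(y_1)/24,\qquad D=\|\psi''_{y_1}\|^2,\qquad A=\sqrt{u(1-u)/2},$$
and define
$$\Phi(\alpha,\beta)=\alpha+\frac{2\beta^2}D+A\int_{-\infty}^\infty(\alpha+\beta s^2+\kappa s^4)^{-1/2}ds .$$
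This function is strictly convex on $\alpha>0$, $\beta\ge0$. It tends to infinity as $\alpha\to0$ or $\alpha+\beta\to\infty$, and $\partial\Phi/\partial\beta<0$ at $\beta=0$. So it has a unique minimizer $(\alpha,\beta)$, with both coordinates positive. For this minimizer, let
$$W(s)=\alpha+\beta s^2+\kappa s^4,\qquad \nu(dv,ds)=\frac A{\sqrt{\pi v}}\,e^{-vW(s)}\,dv\,ds\quad(v>0).$$
The total mass of $\nu$ is $C_*=A\int W^{-1/2}ds$.

**Theorem 10** *Under the assumptions of Section 2, suppose that $L=1$ and $r_1=2$. Let $b=(m^4n)^{1/5}$. Then, in posterior probability,*
$$\frac Bb\to C_*\qquad\text{and}\qquad\max_{S\in\rho}\frac{n_S}n\to0,$$
*and, for $0<v_1<v_2<\infty$,*
$$b^{-1}\,\#\{S\in\rho:\ v_1<n_Sb/n<v_2\}\to\nu\big((v_1,v_2)\times\mathbb R\big).$$

Both theorems follow from (3), once we have bounds on $F_n$. Lemma 4(d) supplies the upper bound. For the lower bound, we place many points near one zero and add $K$ heavy points to restore the mass and the mean.

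Fix $j$, and let $\epsilon\le n^{-1/3}$ satisfy $n\epsilon^2\ge n^{1/10}$. Fix a constant $C_0$. For a finite set $\eta\subset[1,C_0\epsilon^{-2}]\times I_j$, let $M_l=n^{-1}\sum_\eta w(y-y_j)^l$.

- If $p_j=0$, call $\eta$ *admissible* when $M_0\le C_0\epsilon$, and put $\zeta=n^{-1}\sum_\eta w\delta_y$.
- If $p_j>0$, call $\eta$ *admissible* when $M_0\le p_j-1/C_0$ and $M_2\le C_0\epsilon$, and put
$$\zeta=n^{-1}\sum_\eta w\delta_y+(p_j-M_0)\delta_{y^*}-p_j\delta_{y_j},\qquad y^*=y_j-\frac{M_1}{p_j-M_0}.$$

In the second case, $\zeta$ integrates linear functions to zero, and $M_1^2\le M_0M_2$. So in both cases Taylor's theorem gives
$$\Big|\int g\,d\zeta\Big|\le C\,\overline M\,\|g\|_{C^2(I)}, \tag{8}$$
where $\overline M$ is $M_0$ in the first case and $M_2$ in the second. Define
$$\chi=\int\psi_y\,d\zeta,\qquad \mathcal C(\eta)=n\int V\,d\zeta+\frac n2\,\mathbb P_n\chi^2 .$$

**Lemma 11** *With the integrals taken over admissible configurations of $l$ points,*
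$$e^{F_n(\lambda)}\ge e^{-o(n\epsilon^2)}\sum_{l\ge0}\frac{c_n^l}{l!}\int e^{-\mathcal C(\eta)}\prod_{\eta}w^{-1/2}\,dw\,dy .$$

**Proof** In $E_0\prod_iq_\xi(X_i)$, discard the points outside $[1,\infty)\times I$. This can only decrease the product. The remaining region has total intensity $O(m)$, and the intensity there is at least $c_nw^{-1/2}e^{-w}$.

For a finite $\xi$ in this region, put $\tilde\zeta=n^{-1}\sum_\xi w\delta_y-Q$ and $\tilde\chi=\int\psi_y\,d\tilde\zeta$. Since $\int V_n\,dQ=0$, we have the identity
$$e^n\prod_\xi e^{-w}\prod_i\frac{q_\xi(X_i)}{nq(X_i)}=\exp\Big\{-n\int V_n\,d\tilde\zeta-\sum_ih\big(1+\tilde\chi(X_i)\big)\Big\}. \tag{9}$$

Keep only the configurations made of an admissible $\eta$ and $K$ further points, placed as follows. For each $j'\ne j$ with $p_{j'}>0$, one point is near $(np_{j'},y_{j'})$. If $p_j>0$, one point is near $(n(p_j-M_0),y^*)$. Here "near" means within $1$ in weight and within $1/n$ in position.

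These $K$ points are heavier than all those of $\eta$, so no configuration is counted twice. Integrating over them contributes a factor of at least $n^{-2K}$. They also make $\int g\,d(\tilde\zeta-\zeta)=O(n^{-1}\|g\|_{C^1(I)})$.

By (8) and (iii),
$$n\int V_n\,d\tilde\zeta=n\int V\,d\zeta+O(\sqrt n\,\epsilon).$$
By (8), $|\tilde\chi(x)|\le C\epsilon e^{C|x|}$. So by (i) and (ii), the sum in (9) is $\frac n2\mathbb P_n\chi^2+o(n\epsilon^2)$. Thus (9) equals $\exp\{-\mathcal C(\eta)+o(n\epsilon^2)\}$, uniformly in $\eta$. □

**Proof of Theorem 9** Let $W_j(s)=\epsilon^2+\epsilon s^2+s^{2r_j}$ if $p_j>0$, and $W_j(s)=\epsilon+\epsilon s^2+s^{2r_j}$ if $p_j=0$. Put $\Theta_j(\epsilon)=\int_{-\delta}^\delta W_j^{-1/2}ds$. In the four cases that define $b_{n,j}$, the order of $\Theta_j(\epsilon)$ is, respectively,
$$\ln(1/\epsilon),\qquad\epsilon^{-(r_j-1)/(2r_j)},\qquad\epsilon^{-1/2},\qquad\epsilon^{-1/2}\ln(1/\epsilon).$$
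The first three follow by scaling $s$. For the fourth, drop $s^{2r_j}$ to get the upper bound, and integrate over $\epsilon^{1/2}\le s\le\epsilon^{1/4}$ to get the lower bound.

In each case, $\Theta_j(\sqrt{b_{n,j}/n})$ has order $b_{n,j}\ln n$. Take $\epsilon=\sqrt{b_n/n}$. As each $\Theta_j$ is decreasing, $\max_j\Theta_j(\epsilon)$ has order $b_n\ln n$.

*Upper bound.* Apply Lemma 4 with $\beta=\alpha\le1$, so that $U(y_j+s)\ge\alpha W_j(s)/C$. Since $H\ge0$, parts (a) and (d) give, for every $\lambda'>0$,
$$\limsup F_n(\lambda')/b_n\le C(\alpha+\lambda'\alpha^{-1/2}). \tag{10}$$
Here $C$ depends only on $G$ and $\sigma_0^2$. By choice of $\alpha$, this upper limit tends to zero with $\lambda'$.

*Lower bound.* Take $j$ with $b_{n,j}=b_n$ for large $n$; then $r_j\ge2$. Consider the region
$$\mathcal A=\{(w,y_j+s):\ w\ge1,\ |s|\le\delta,\ wW_j(s)\le1\}.$$
It satisfies
$$c_n\int_{\mathcal A}w^{-1/2}\,dw\,dy\ge2c_n\big(\Theta_j(\epsilon)-2\delta\big)\ge b_n/C.$$

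Let $\tau>0$ be small, and let $\eta$ be any set of $l=\lfloor\tau b_n\rfloor$ points of $\mathcal A$. If $p_j=0$, then $M_0\le\tau\epsilon$. If $p_j>0$, then $M_0\le\tau$ and $M_2\le\tau\epsilon$. So $\eta$ is admissible.

Each point of $\eta$ has $wV(y)\le C$. When $p_j>0$, we also have $V(y^*)\le C(y^*-y_j)^4\le C\tau^2\epsilon^2$. Together with (8), this gives $\mathcal C(\eta)\le C\tau b_n$, with $C$ independent of $\tau$. By Lemma 11 and $l!\le l^l$,
$$F_n(\lambda)\ge\tau b_n\Big(\ln\frac1{C\tau}-C\Big)-o(b_n).$$
Fix $\tau$ so small that the right side is at least $\tau b_n$ for large $n$.

*Conclusion.* For $t>0$ and $x>0$, Markov's inequality and (3) give
$$\Pi(B>xb_n)\le e^{F_n(e\lambda)-F_n(\lambda)-xb_n},\qquad \Pi(B<xb_n)\le e^{F_n(e^{-t}\lambda)-F_n(\lambda)+txb_n}.$$
By (10), the first bound tends to zero if $x$ is large. The second tends to zero if we first take $t$ large and then $x$ small. □

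**Proof of Theorem 10** Translate so that $y_1=0$. Take $\epsilon=(m/n)^{2/5}$, so that $b=n\epsilon^2=m\epsilon^{-1/2}$. Write $\Phi_*$ for the minimum of $\Phi$. The equations for the minimizer say that
$$\int v\,d\nu=1,\qquad\int vs^2\,d\nu=4\beta/D. \tag{11}$$

*Upper bound.* We have $\psi_0=1$, $\psi_0'=ux$ and $\psi_0''=u^2x^2-u$. The first three derivatives of $V$ vanish at $0$, and $\psi_0'\psi_0''=\psi_0'''+2u\psi_0'$. So these three functions are orthogonal in $L^2(f)$.

Apply Lemma 4 with the minimizing $(\alpha,\beta)$. The linear system for $\phi$ then gives $\phi/\epsilon\to2\beta\psi_0''/D$. By part (b), $\epsilon^{-2}U(\sqrt\epsilon\,s)\to W(s)$, with a uniform lower bound $W(s)/C$ for $|s|\le\delta/\sqrt\epsilon$. Since $c_n\sqrt\pi=mA$, part (d) and dominated convergence give, for every real $t$,
$$F_n(\lambda e^t)\le b\{\Phi_*+(e^t-1)C_*+o(1)\}. \tag{12}$$
For $t=0$, we may keep the term $\ln E_\phi e^{-H}$ on the right side.

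*Lower bound.* Use the coordinates $w=v\epsilon^{-2}$ and $y=\sqrt\epsilon\,s$. In them,
$$c_nw^{-1/2}\,dw\,dy=b\,e^{vW(s)}\,\nu(dv,ds).$$
Let $\mathcal R=[\tau,1/\tau]\times[-1/\tau,1/\tau]$ and $\nu_l=\int_{\mathcal R}vs^l\,d\nu$. Then $\nu_1=0$, and $\nu_0<1$ by (11). Restrict the sum in Lemma 11 to configurations in $\mathcal R$. It becomes
$$e^{b\nu(\mathcal R)}\,E\Big[\exp\Big\{\sum_\eta vW(s)-\mathcal C(\eta)\Big\};\ \eta\text{ admissible}\Big],$$
where $\eta$ is a Poisson process on $\mathcal R$ with intensity $b\nu$.

With probability tending to one, $b^{-1}\sum_\eta vs^l=\nu_l+o(1)$ for $l\le4$. On this event $\eta$ is admissible for a suitable $C_0$, and
$$y^*=o(\sqrt\epsilon),\qquad \chi(x)=\tfrac12\epsilon\nu_2\psi_0''(x)+o(\epsilon)e^{C|x|}.$$
So $\mathcal C(\eta)=b\{\kappa\nu_4+D\nu_2^2/8+o(1)\}$, and
$$\liminf F_n(\lambda)/b\ge\nu(\mathcal R)+\alpha\nu_0+\beta\nu_2-D\nu_2^2/8 .$$
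As $\tau\to0$, the right side tends by (11) to $C_*+\alpha+2\beta^2/D=\Phi_*$.

*The number of blocks.* By (3), (12) and the lower bound, for every real $t$,
$$\limsup b^{-1}\ln E_\Pi e^{tB}\le(e^t-1)C_* .$$
Markov's inequality with small positive and negative $t$ shows that $B/b\to C_*$.

*The block sizes.* The two bounds also give $E_\phi e^{-H}=e^{-o(b)}$. By Lemma 4(c), it follows that $\Pi(H>b)\to0$. Likewise, any event of $P_\phi$-probability at most $e^{-b/C}$ has posterior probability tending to zero.

Let $\mathcal R$ now be any compact rectangle in $(0,\infty)\times\mathbb R$. Under $P_\phi$, the number of points in $\mathcal R$ is Poisson with mean $b\{\nu(\mathcal R)+o(1)\}$. So this number, divided by $b$, tends to $\nu(\mathcal R)$ in posterior probability.

Suppose that $H\le b$. For each $\tau>0$, only $O(b)$ objects have $|R_i-1|>\tau$. By (i), these objects contribute $o(1)$ to $z(y)$, uniformly on $I_1$. A point of $\mathcal R$ has $z(y)\to1$ and weight of order $n/b$, which is much larger than $b$. By (7), the expected size of its block is therefore $w(1+o(1))$.

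The variance of a block size is at most its mean, and $b^2/n\to0$. So by Chebyshev's inequality, all the points of $\mathcal R$ simultaneously have blocks of size $(1+o(1))\,vn/b$.

As $\mathcal R$ increases, these blocks account for all but an arbitrarily small fraction of the blocks, because $\nu$ has mass $C_*$. They also contain all but an arbitrarily small fraction of the objects, by (11). The remaining two assertions follow. □

## 6 Two sets of equal means, and the rates that occur

We return to the question of the introduction. Suppose that $\lfloor pn\rfloor$ of the means equal $\theta>0$ and the rest equal $0$, where $0<p\le1/2$. Define
$$\theta_c=\frac1{\sigma_0}\sqrt{\frac{2\ln((1-p)/p)}{1-2p}},$$
with $\theta_c=2/\sigma_0$ when $p=1/2$. For $\theta^2<1/\{p(1-p)\sigma_0^2\}$, let
$$\gamma_0=\{1-p(1-p)\sigma_0^2\theta^2\}^{-1/2}.$$

**Theorem 12** *Fix $p$, $\theta$, $\sigma_0^2$ and $\lambda$. The posterior has the following limits.*

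*(a) If $\theta<\theta_c$, one block contains all but $o(n)$ objects, and $B-1$ is asymptotically Poisson with mean $\lambda\gamma_0$.*

*(b) If $\theta=\theta_c$ and $p<1/2$, the same holds with mean $\frac32\lambda\gamma_0$.*

*(c) If $\theta=\theta_c$ and $p=1/2$, every block has $o(n)$ objects, and*
$$B\sim C_*\lambda^{4/5}(n/\ln^4n)^{1/5}.$$
*Here $C_*$ is as in Theorem 10, with $\kappa=u^2(1-u)^2/12$ and $D=2u^3(2-u)$.*

*(d) If $\theta>\theta_c$, exactly two blocks have size of order $n$, and $B-2$ is asymptotically Poisson with mean $\lambda(\gamma_1+\gamma_2)$, in the notation of Theorem 5. When $p=1/2$,*
$$\gamma_1=\gamma_2=\{1-\sigma_0^2(\theta^2/4-d^2)\}^{-1/2},$$
*where $d$ is the positive root of $d=E[Y\tanh(udY)]$ and $Y\sim N(\theta/2,1)$.*

Thus a small prior variance hides real differences, however large the sample. In the range $\sigma_0^2<0.5$ of Crowley's theorems, two equally large sets that are $2\sqrt2$ standard deviations apart are still merged into one large block.

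The proof uses the following description of the zeros of $V$.

**Theorem 13** *Let $G$ have bounded support and mean $\bar\mu$, and let $M(t)=\int e^{t(\mu-\bar\mu)}G(d\mu)$.*

*(a) $K=1$ if and only if $M(t)\le e^{t^2/(2\sigma_0^2)}$ for all $t$. In that case*
$$V(\bar\mu+t/u)=1-M(t)e^{-t^2/(2\sigma_0^2)}. \tag{13}$$

*(b) If $G$ has $J$ support points, then $\sum_jr_j\le J$.*

*(c) For every $\sigma_0^2$ and all positive integers $r_1,\ldots,r_L$, there is a finitely supported $G$ for which $V$ has exactly $L$ zeros, of orders $2r_1,\ldots,2r_L$, and $p_1=1$.*

By part (c), every rate in the definition of $b_n$ occurs. For example, $(r_1,r_2)=(1,2)$ gives $B$ of order $(n/\ln^8n)^{1/9}$, and a single zero with $r_1=3$ gives $n^{1/5}$.

We need Laguerre's form of Descartes' rule of signs (see Pólya and Szegő, 1976, Part V), and include its short proof.

**Lemma 14** *Let $\sigma$ be a signed measure with all exponential moments. Suppose that $P\sigma$ is a nonzero positive measure, for some polynomial $P$ of degree $d$ with only real roots. Then $\int e^{tx}\sigma(dx)$ has at most $d$ real zeros, counted with multiplicity.*

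**Proof** Applying $P(d/dt)$ to the function gives a strictly positive function. By Rolle's theorem, each factor $d/dt-a=e^{at}(d/dt)e^{-at}$ lowers the number of zeros by at most one. □

**Proof of Theorem 13** (a) If $Q=\delta_y$, then $V'(y)=0$ forces $y=\bar\mu$. For $Q=\delta_{\bar\mu}$, a Gaussian integral gives (13). Now apply Lemma 1.

(b) Let $g=\sqrt{u/2\pi}\,q-f$. Since $1/u=1+\sigma_0^{-2}$, this function is the convolution of $N(0,1)$ with $Q*N(0,\sigma_0^{-2})-G$. Apply Lemma 14 to this signed measure multiplied by $e^{-\mu^2/2}$, taking $P$ to have a double root at each support point of $G$. It follows that $g$ has at most $2J$ real zeros.

Next, $V(y)=\int k_y\,g/q$. Apply Lemma 14 to the measure with density $e^{-ux^2/2}g/q$, taking $P$ to have the same real zeros as $g$, with the same multiplicities and sign. So $V$ has at most $2J$ zeros, counted with multiplicity.

(c) Let $J=\sum r_j$, and choose distinct $t_1=0,t_2,\ldots,t_L$. The $2J$ functions $x^le^{t_jx}$, $0\le l<2r_j$, form a Chebyshev system on every interval. We use the following result (Karlin and Studden, 1966, Chapter II). For a Chebyshev system of $2J$ continuous functions on a compact interval, every finite positive measure with infinite support has the same integrals as some positive measure with $J$ atoms.

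By Carathéodory's theorem, we can replace the part of $N(0,\sigma_0^{-2})$ outside $[-1,1]$ by a finitely supported measure without changing the $2J$ integrals. The quoted result then gives a $G$ with $J$ atoms and the same integrals as $N(0,\sigma_0^{-2})$. In particular, $G$ has mass one and mean zero.

The function $e^{t^2/(2\sigma_0^2)}-M(t)$ vanishes to order at least $2r_j$ at each $t_j$. By Lemma 14, it has at most $2J$ zeros. So these orders are exact and there are no other zeros. The function therefore never changes sign, and it is positive for large $|t|$. Part (a) completes the proof. □

**Proof of Theorem 12** The inequality of Kearns and Saul (1998), proved in Berend and Kontorovich (2013), states that for all real $x$,
$$(1-p)e^{-px}+pe^{(1-p)x}\le\exp\Big\{\frac{(1-2p)\,x^2}{4\ln((1-p)/p)}\Big\}.$$
For $p=1/2$, the right side is $e^{x^2/8}$. The constant is best possible. For $p<1/2$, substitution shows that equality holds at $x_0=2\ln((1-p)/p)$. For $p=1/2$, the two sides agree to second order at $0$.

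By Theorem 13(a), $K=1$ exactly when $\theta\le\theta_c$. In that case, (13) shows that the zero corresponding to $t$ has
$$V''=u^2(\sigma_0^{-2}-v_t),$$
where $v_t$ is the variance of $G$ tilted by $e^{t\mu}$. If this zero is double, its coefficient in Theorem 5 is $(1-\sigma_0^2v_t)^{-1/2}$.

(a) If $\theta<\theta_c$, the only zero is at $t=0$. It is double, and $v_0=p(1-p)\theta^2$. Theorem 5 applies.

(b) Here there is a second zero, at $t=x_0/\theta$, which carries no mass. By Theorem 13(b), both zeros are double and there are no others. This tilt exchanges $p$ and $1-p$, so $v_t=v_0$. Theorem 5 gives the mean $\lambda(\gamma_0+\gamma_0/2)$.

(c) Here $M(t)=\cosh(t/\sigma_0)$. So (13) has a single zero, of order four, with $\kappa=u^4/(12\sigma_0^4)=u^2(1-u)^2/12$. The density $f$ has variance $1/u$ and fourth cumulant $-2/\sigma_0^4$. Hence $D=2u^2-2u^4/\sigma_0^4=2u^3(2-u)$. Theorem 10 applies.

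(d) If $\theta>\theta_c$, then $K\ge2$. Theorem 13(b) forces $K=L=2$ and $r_1=r_2=1$, so Theorem 5 applies.

When $p=1/2$, uniqueness makes $Q$ symmetric, with atoms at $\theta/2\pm d$ for some $d>0$. At the upper atom, $\psi(x)=1+\tanh\{ud(x-\theta/2)\}$. The density $\psi f$ has mean $\theta/2+d$, which is the stated equation for $d$. Its positive root is unique, by strict concavity. The variance of $\psi f$ is $v=1+\theta^2/4-d^2$, and $V''=u(1-uv)$. Substituting in the definition of $\gamma_j$ gives the result. □

## References

[1] Ascolani, F. (2026). Posterior concentration and adaptation of the mixing measure in Dirichlet process mixtures. arXiv:2606.29109.

[2] Ascolani, F., Lijoi, A., Rebaudo, G. and Zanella, G. (2023). Clustering consistency with Dirichlet process mixtures. *Biometrika* **110** 551–558.

[3] Berend, D. and Kontorovich, A. (2013). On the concentration of the missing mass. *Electron. Commun. Probab.* **18**, no. 3.

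[4] Crowley, E. M. (1993). Estimation of clustered parameters. Technical Report 93-36, Dept. Statistics, Purdue Univ.

[5] Crowley, E. M. (1997). Product partition models for normal means. *J. Amer. Statist. Assoc.* **92** 192–198.

[6] Ercolani, N. M. and Ueltschi, D. (2014). Cycle structure of random permutations with cycle weights. *Random Structures Algorithms* **44** 109–133.

[7] Hartigan, J. A. (1990). Partition models. *Commun. Statist.-Theory Meth.* **19** 2745–2756.

[8] James, L. F., Lijoi, A. and Prünster, I. (2009). Posterior analysis for normalized random measures with independent increments. *Scand. J. Statist.* **36** 76–97.

[9] Karlin, S. and Studden, W. J. (1966). *Tchebycheff Systems: With Applications in Analysis and Statistics.* Interscience, New York.

[10] Kearns, M. and Saul, L. (1998). Large deviation methods for approximate probabilistic inference. *Proc. 14th Conference on Uncertainty in Artificial Intelligence* 311–319.

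[11] Last, G. and Penrose, M. (2018). *Lectures on the Poisson Process.* Cambridge Univ. Press.

[12] Lindsay, B. G. (1983). The geometry of mixture likelihoods: a general theory. *Ann. Statist.* **11** 86–94.

[13] Miller, J. W. and Harrison, M. T. (2014). Inconsistency of Pitman–Yor process mixtures for the number of components. *J. Mach. Learn. Res.* **15** 3333–3370.

[14] Ohn, I. and Lin, L. (2023). Optimal Bayesian estimation of Gaussian mixtures with growing number of components. *Bernoulli* **29** 1195–1218.

[15] Pólya, G. and Szegő, G. (1976). *Problems and Theorems in Analysis II.* Springer, New York.

[16] Rose, K. (1994). A mapping approach to rate-distortion computation and analysis. *IEEE Trans. Inform. Theory* **40** 1939–1952.

[17] Rose, K., Gurewitz, E. and Fox, G. C. (1990). Statistical mechanics and phase transitions in clustering. *Phys. Rev. Lett.* **65** 945–948.

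[18] Serov, V., Balanov, A. and Bendory, T. (2026). The interplay of signal-to-noise ratio and variance misspecification in Gaussian mixtures. arXiv:2605.02448.

[19] Crowley, E. M. (1992). Estimation of clustered parameters. Ph.D. dissertation, Yale Univ.

[20] The first phase transition in rate-distortion theory with Bregman losses: support bifurcation near zero rate. Preprint, arXiv:2612.40972.
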